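# Learning the Structure of μ-Distinguishable Stochastic Automata: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Thollard and Clark that their algorithm ALISA recovers, with high probability, the transition graph of a μ-distinguishable deterministic probabilistic automaton. The published statement needs three corrections, each justified here by a counterexample. The test threshold is halved, the reachability parameter refers to transitions, and the count threshold gains a logarithmic factor. Given $p$ such that every transition lies on a path from the initial state of probability at least $p$, the corrected algorithm succeeds with probability at least $1-\delta$ from $O\big(\frac{1}{p\mu^2}\log\frac{2}{p\mu\delta}\big)$ examples. The proof reduces everything to counting uniform points in intervals. The only result it quotes is Chernoff's bound.

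## 1 Introduction

Carrasco and Oncina [4] identify the structure of a deterministic probabilistic automaton in the limit. Ron, Singer and Tishby [13] obtain polynomial bounds for acyclic automata with distinguishable states. Thollard and Clark [14] allow cycles. Their main theorem says that, with high probability, the hypothesis of ALISA is at all times a copy of part of the target, and becomes isomorphic to it after polynomially many examples.

The argument of [14] follows the run of the algorithm and invokes a convergence lemma of Angluin [1] at each test. It leaves out the accumulation of errors over tests whose data are chosen by earlier tests, and it does not prove that every transition is found. Clark and Thollard [6] and Palmer and Goldberg [12], who aim at approximating the target distribution, handle the corresponding difficulties with fresh samples and estimates made stage by stage. Later work treats a single sample [5], query formulations [2] and data streams [3].

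Our proof makes no probability estimate about the run. *In dictionary order, the strings with a given prefix form an interval.* Every count that the algorithm could consult is therefore the number of uniform random points in an interval, and one elementary inequality controls all such counts together. It shows both that every possible test is right and that every likely transition is found. Angluin's lemma, the independence of the tests, conditioning on the past, the union bound over tests and a separate probability estimate for progress all become unnecessary.

The ingredients are classical. Representing strings by intervals is the idea of arithmetic coding [7], and rounding to a grid comes from the usual proof of the Glivenko–Cantelli theorem. Inequality (3) below, which we prove directly, is a simple case of a relative approximation [9, 11]. Denis, Esposito and Habrard [8] already use uniform convergence over prefix sets, in additive form and through the Vapnik–Chervonenkis inequality. Testing at μ/2 with estimates accurate to μ/4 is standard [6, 13]. Our contribution is to combine these into a proof of the whole theorem from one inequality.

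Sections 2 to 4 fix the setting, and section 5 recalls the algorithm. The proof consists of lemma 1 and theorem 1. The counterexamples are in section 6.2.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For distributions over $\Sigma^*$, put $L_\infty(\mathcal D,\mathcal D')=\max_y|\mathcal D(y)-\mathcal D'(y)|$.

**Definition 1 (DPFA).** A deterministic probabilistic finite automaton has a finite set of states, all accessible from an initial state $q_0$, and at most one transition $(q,\sigma,q')$ for each state $q$ and letter $\sigma$. Transitions carry positive probabilities, and states carry stopping probabilities. At each state these sum to 1, and from each state a state of positive stopping probability can be reached.

The probability of a path is the product of those of its transitions. Running the automaton from $q$ until it stops generates a distribution $\mathcal D_q$ over $\Sigma^*$. We write $\mathcal D=\mathcal D_{q_0}$.

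An automaton *reads* $x$ if $x$ labels a path from its initial state. In the target, the end of this path is denoted $q(x)$. The path has probability $\mathcal D(x\Sigma^*)$, and

$$\mathcal D(xy)=\mathcal D(x\Sigma^*)\,\mathcal D_{q(x)}(y).\tag{1}$$

**Definition 2 (μ-distinguishability).** A DPFA is μ-distinguishable if $L_\infty(\mathcal D_q,\mathcal D_{q'})>\mu$ whenever $q\ne q'$.

We use Chernoff's bound in the following form, which is immediate from [10, Theorem 2.1]. If $X$ is binomial, $\mathbb EX\le r$ and $0<\varepsilon\le1$, then

$$\Pr\big[\,|X-\mathbb EX|\ge\varepsilon r\,\big]\le 2e^{-\varepsilon^2r/3}.\tag{2}$$

## 3 Learning distributions

Throughout, the target $C$ is a μ-distinguishable DPFA with distribution $\mathcal D$, and $0<\mu\le1$. A call to $DRAW_{\mathcal D}(N)$ returns a sample $S$ of $N$ independent strings of law $\mathcal D$. Let $c(E)$ be the number of them, with multiplicity, that lie in the set $E$.

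Fix an integer $m_0\ge1$. A string $x$ is *frequent* if $c(x\Sigma^*)\ge m_0$. The empirical distribution of its continuations is then

$$S_x(y)=c(\{xy\})\,/\,c(x\Sigma^*).$$

In [14], this is the distribution generated by the prefix tree of $S$ from the node $x$.

## 4 The learning model

The learner must find the structure of $C$, with failure probability at most $\delta\in(0,1)$.

**Definition 3 (embedding).** An embedding of an automaton $G$ in $C$ is an injective map $\varphi$ on states that preserves the initial state and sends each transition $(\nu,\sigma,\nu')$ to a transition $(\varphi(\nu),\sigma,\varphi(\nu'))$. It is an *isomorphism* if its image contains every state and transition of $C$.

As in [14], the sample size depends on how hard the target is to explore. Let $p\in(0,1]$ be such that every transition of $C$ lies on a path from $q_0$ of probability at least $p$. The parameter of [14] is the same with "state" in place of "transition".

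## 5 The ALISA algorithm

ALISA grows a deterministic graph $G$. Each state $\nu$ stores a distribution $S_G(\nu)$.

**Definition 4 (candidate, exit state).** A candidate is a frequent string $x\sigma$ such that $G$ reads $x$ but not $x\sigma$. Its exit state is the state of $G$ reached by $x$.

```
Algorithm 1: ALISA, with test threshold μ/2
Data: μ, and integers N ≥ m₀ ≥ 1 (see section 6)

S ← DRAW(N)
G ← one state ν₀, with S_G(ν₀) = S_λ
repeat                                       /* one round */
    S ← DRAW(N)
    while there is a candidate do
        pick any candidate xσ, with exit state ν
        if some state ν′ has L∞(S_xσ, S_G(ν′)) ≤ μ/2
            then pick such a ν′
            else create a state ν′, with S_G(ν′) = S_xσ
        add the transition (ν, σ, ν′)
until the stopping rule applies
return G
```

Any stopping rule is allowed, including that of [14]. Every round ends, because each step makes one more prefix of the sample readable.

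**Lemma 1.** *With probability at least $1-2N^2e^{-\mu^2m_0/2700}$, a sample of size $N$ has both of the following properties, for all strings $x$ simultaneously:*

*(a) if $x$ is frequent, then $L_\infty(S_x,\mathcal D_{q(x)})\le\mu/4$;*

*(b) if $\mathcal D(x\Sigma^*)\ge2m_0/N$, then $x$ is frequent.*

*Proof.* We may assume $\mu m_0\ge360$, since otherwise the claimed probability is negative.

*Strings as intervals.* Order $\Sigma^*$ as in a dictionary, each string preceding its extensions. Let $t_w=N\mathcal D(\{v:v<w\})$ and give $w$ the interval $[t_w,\ t_w+N\mathcal D(w))$. These intervals are disjoint and have total length $N$. We can thus draw the sample by throwing $N$ independent uniform points into $[0,N)$.

The strings of $x\Sigma^*$ are consecutive in this order, starting with $x$. Their intervals therefore fill $[t_x,\ t_x+N\mathcal D(x\Sigma^*))$ up to a null set. So, almost surely, for every set $E$ of the form $\{w\}$ or $x\Sigma^*$, the count $c(E)$ is the number of points in an interval of length $N\mathcal D(E)$.

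*Counting points.* The number $c(J)$ of points in an interval $J\subseteq[0,N)$ is binomial, with mean the length $|J|$. Apply (2), with $\varepsilon=\mu/30$ and $r=|J|+m_0$, to the at most $N^2$ nonempty intervals $[i,j)$ with integer ends. With the claimed probability, all of them satisfy $\big|c(J)-|J|\big|\le\frac{\mu}{30}(|J|+m_0)$.

An arbitrary interval $J$ lies between two intervals with integer ends, the inner one possibly empty, whose lengths are within 2 of $|J|$. Since $\mu m_0\ge360$, every $J$ then satisfies

$$\big|c(J)-|J|\big|\ \le\ 2+\frac{\mu}{30}(|J|+2+m_0)\ \le\ \frac{\mu}{24}(|J|+m_0).\tag{3}$$

*Taking ratios.* Fix $x$, and put $\ell=N\mathcal D(x\Sigma^*)$ and $k=c(x\Sigma^*)$. By (3), $\ell-k\le(\ell+m_0)/3$, that is,

$$2\ell\le3k+m_0.$$

If $\ell\ge2m_0$, this gives $k\ge m_0$, which is (b).

If $k\ge m_0$, it gives $\ell+m_0\le3k$. Take any $y$ and put $\theta=\mathcal D_{q(x)}(y)$. By (1), the interval of $xy$ has length $\theta\ell\le\ell$. Using (3) twice,

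$$|c(\{xy\})-\theta k|\ \le\ |c(\{xy\})-\theta\ell|+\theta|\ell-k|\ \le\ \frac{\mu}{12}(\ell+m_0)\ \le\ \frac{\mu}{4}k .$$

Dividing by $k$ gives (a). □

## 6 Analysis of the algorithm

Let $M$ bound the total number of examples drawn. We require

$$N\ \ge\ m_0\ \ge\ \frac{2700}{\mu^2}\ln\frac{2M^2}{\delta}.\tag{4}$$

The constant has not been optimized.

**Theorem 1 (recovery of the structure).** *Let $C$ be μ-distinguishable. Suppose that algorithm 1 draws at most $M$ examples and that (4) holds. With probability at least $1-\delta$, whatever the order in which candidates are treated:*

1. *At every step there is an embedding $\varphi$ of $G$ in $C$ such that $L_\infty(S_G(\nu),\mathcal D_{\varphi(\nu)})\le\mu/4$ for all states $\nu$ of $G$.*
2. *From the end of the first round, the image of $G$ contains every path from $q_0$ of probability at least $2m_0/N$. In particular, if $N\ge2m_0/p$, then $G$ is isomorphic to $C$.*

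*Proof.* At most $M/N$ samples are used, and we may draw them in advance. By lemma 1 and (4), they all satisfy (a) and (b) with probability at least $1-\delta$. The rest is deterministic.

When a state $\nu$ is created with distribution $S_z$, put $\varphi(\nu)=q(z)$. Then $\varphi(\nu_0)=q_0$, and (a) gives the bound $\mu/4$.

Consider a candidate $x\sigma$ with exit state $\nu$, and any state $\nu'$ of $G$. By (a) and the triangle inequality, $L_\infty(S_{x\sigma},S_G(\nu'))$ is within $\mu/2$ of $L_\infty(\mathcal D_{q(x\sigma)},\mathcal D_{\varphi(\nu')})$. The latter is either 0 or greater than $\mu$. Hence

$$\text{the test accepts }\nu'\iff\varphi(\nu')=q(x\sigma).$$

A state is thus created only when $q(x\sigma)$ is not yet in the image, so $\varphi$ stays injective. If the earlier transitions are mapped to transitions of $C$, then $\varphi(\nu)=q(x)$, so the new one is mapped to the transition $(q(x),\sigma,q(x\sigma))$. This proves 1.

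When a round ends, $G$ reads every frequent string, for otherwise its shortest unread prefix would be a candidate. By (b), $G$ reads the label of every path from $q_0$ of probability at least $2m_0/N$. By 1, that path is in the image. If $N\ge2m_0/p$, these paths cover $C$. □

By distinguishability, $\varphi(\nu)$ is the only state of $C$ within $\mu/2$ of $S_G(\nu)$. Part 1 therefore contains the matching property stated as Theorem 1 in [14].

For the sample size, put $L=\ln\frac{2}{p\mu\delta}$ and take

$$m_0=\lceil\kappa L/\mu^2\rceil,\qquad N=\lceil2m_0/p\rceil,\qquad M=2N.$$

Then $\ln(2M^2/\delta)=O(L+\ln\kappa)$, so (4) holds for a large absolute constant $\kappa$. The structure is thus recovered in one round from

$$O\!\left(\frac1{p\mu^2}\log\frac{2}{p\mu\delta}\right)$$

examples, with no further dependence on the number of states, the alphabet or the lengths of the strings. Further rounds change nothing, since a graph isomorphic to $C$ has no candidates.

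Part 1 also extends to runs of unbounded length. It suffices to compute the threshold $m_0$ for the $j$-th sample from the right side of (4) with $M=(j+1)N$, and to have $N\ge m_0$ for the first sample. The failure probabilities then sum to at most $\sum_{j\ge1}\delta/(j+1)^2<\delta$.

### 6.1 Estimating the probabilities

The last step of lemma 1 applies unchanged to $x\sigma\Sigma^*$ in place of $\{xy\}$. On the same event, the stopping and transition probabilities read from $S_G(\nu)$ are therefore within $\mu/4$ of those of $\varphi(\nu)$.

Thollard and Clark also suggest pooling the data of a candidate with those of the state it matches. Theorem 1 covers this variant, because an average of distributions within $\mu/4$ of $\mathcal D_q$ is again within $\mu/4$ of $\mathcal D_q$.

### 6.2 Learnability issues

Apart from the constants in the sample sizes, our statement departs from [14] in three ways. In each case the printed version of the isomorphism claim fails. These examples play no part in the proof.

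**The test threshold.** In [14] the test accepts at distance $\mu$. Take $\mu=1/2$. Let $q_0$ stop with probability $1/2-\eta$, and otherwise emit $a$ and move to a state that always stops. This target is μ-distinguishable, and $p=1/2$ is valid for all small $\eta>0$.

The distance from $S_a$ to $S_G(\nu_0)$ is the frequency of $a$ in the first sample. For any fixed $N$, the probability that this is at most $\mu$ has a limit of at least $1/2$ as $\eta\to0$. On that event, the printed test never creates the second state.

**The parameter $p$.** Consider two one-state automata, one with no transition and the other with a loop of probability $\eta$. The state-based parameter of [14] equals 1 for both. With probability $(1-\eta)^M$, which tends to 1 as $\eta\to0$, all $M$ examples from the second are empty, as they always are from the first.

Hence no sample size independent of $\eta$ lets any learner identify both graphs with probability $2/3$. The state-based parameter does suffice to find every *state*, by part 2 of theorem 1.

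**The logarithm.** In [14], $m_0$ depends on $\mu$ and $\delta$ only. Let $q_0$ emit one of $K$ equally likely letters and move to $q_1$. Let $q_1$ stop with probability $1/2$, and otherwise emit a fixed letter $a$ and move to a state that always stops. We may take $\mu=1/3$ and $p=1/(2K)$.

Fix $m_0$, let $N$ be a fixed multiple of $m_0/p$, and let $K\to\infty$. For any fixed set of letters $\sigma$, the counts of the strings $\sigma$ and $\sigma a$ tend to independent Poisson variables with the same positive mean. With probability tending to 1, the first round therefore has a frequent initial letter that is never followed by $a$, and another that always is.

Their empirical distributions are at distance 1, so they cannot both be attached to the same state of $G$. Yet both lead to $q_1$ in $C$. Thus $m_0$ must grow with $K$, as it does in (4).

## 7 Algorithm complexity

Let $C$ have $n$ states. On the event of theorem 1, at most $n|\Sigma|$ transitions are added, each after at most $n$ tests. This is the bound of $n^2|\Sigma|$ distance computations given in [14]. A test is a traversal of two prefix trees, and finding a candidate is a traversal of one. The running time is therefore polynomial in $n$, $|\Sigma|$ and the total size of the examples.

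## 8 Conclusion and further work

With the corrections of section 6.2, the theorem of Thollard and Clark follows from inequality (3), which concerns uniform points on a segment and mentions no automaton. Once (3) holds, the test decides exactly whether two frequent strings reach the same state. It then does not matter in which order the tests are made, or how often they reuse the data. It would be interesting to know whether the longer analyses of [6, 12], which approximate the distribution without the parameter $p$, can be shortened in the same way.
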